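# Optimal Elimination Algorithms for Online Learning to Rank with Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning to rank with features, a learner repeatedly displays $K$ out of $L$ items, each described by a vector in $\mathbb R^d$. The clicks it observes are discounted by an unknown examination function and may be arbitrarily correlated. Li, Lattimore and Szepesvári (2019) left the minimax regret between $\Omega(\sqrt{dKT})$ and $O(K\sqrt{dT\log(LT)})$. We show that neither bound is tight in general. For $d\ge3$, $L\ge dK$ and $T$ beyond a polynomial burn-in, the minimax regret is
$$\big(\sqrt{dK}+K\big)\sqrt{T\min\{d,\log L\}}$$
up to factors polylogarithmic in $d$, $K$ and $T$. Our algorithm maintains confirmed, active and eliminated items for all prefixes of the list at once. It explores in many positions simultaneously, using an experimental design that adapts to the unknown correlation of the clicks.

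## 1 Introduction

Search engines and recommender systems present ordered lists and learn from the clicks these lists receive. Their catalogs are too large to learn item by item, so attractiveness is commonly modeled as a linear function of item features. Clicks are an indirect signal of attractiveness. Whether a user examines a position depends on what is shown above it, and the clicks of one user can be strongly dependent.

Li, Lattimore and Szepesvári [LLS19] introduced a model with these properties. It contains the document-based, position-based and cascade models. Their algorithm, RecurRank, splits the list into intervals and learns only from the first position of each interval, where the examination probability is constant. Its regret is $O(K\sqrt{dT\log(LT)})$, a factor $\sqrt K$ above the known lower bound. To our knowledge, neither bound has since been improved.

Closing this gap requires learning from the other positions. For unordered selection, Wen, Han and Zhou [WHZ25] recently showed how to divide a single round between exploration and exploitation. They classify arms as confirmed, active or eliminated, and spend the slots not occupied by confirmed arms on explicit exploration. With $S$ slots and a feedback graph of independence number $\alpha$, this gives regret $\widetilde O(\sqrt{\alpha ST}+S\sqrt T)$, whereas UCB can pay $S\sqrt{\alpha T}$.

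We show that ranking with features has a rate of the same shape, with $d$ in place of $\alpha$. There are three obstacles.

1. Every prefix of the list is its own selection problem, and its weight in the regret is unknown.
2. Exploring at one position changes the examination probabilities of all later positions in an unknown way.
3. Under correlated clicks, many draws from an optimal design can be no more useful than one (Section 2.5). This obstacle is specific to features, since an item is then evaluated through clicks on other items.

### 1.1 Our Contributions

Write $H=\min\{d,\log L\}$.

1. We extend the three-way partition of [WHZ25] to all prefixes simultaneously. The partitions are encoded by one ordering and one monotone function, and are updated by insertion sort.
2. We give an adaptive design that reduces the variance for every item by nearly the number of positions used, whatever the dependence among the clicks. The resulting regret is $\widetilde O(\sqrt{K(d+K)HT})$ plus a lower-order term. This improves on RecurRank by a factor $\sqrt{\min\{d,K\}}$, up to logarithms.
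3. We prove a matching lower bound, including the dependence on $\log L$. In particular, the rate $\sqrt{dKT}$ is unattainable when $d\ll K$.

### 1.2 Related Work

**General Click Models.** BatchRank [ZTG+17] and TopRank [LKLS18] learn without features and without knowing the click model. TopRank has regret $\widetilde O(\sqrt{K^3LT})$, and [LKLS18] proves an $\Omega(\sqrt{KLT})$ lower bound. Later work refines its confidence bounds [dPZ20] or studies gap-dependent regret [GGF22]. We borrow from TopRank the use of pairwise click differences. The closest work to ours is [LLS19], whose model we adopt unchanged.

**Specific Click Models with Features.** Algorithms for linear cascading bandits [ZNS+16, VSSS22] rely on the known form of the examination function. For unordered selection with linear rewards, [WHZ25] obtains the leading term $\widetilde O(\sqrt{dST})$ through a confidence bound for independent observations.

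**Designs and Correlated Noise.** Correlated semi-bandit feedback without features is studied in [DP16, PVP20]. Our single-position estimator is the usual one from adversarial linear bandits [BCK12]. Online learners have been used to compute designs in pure exploration [DMSV20]. Here we run multiplicative weights [FS97] on the realized squares of the estimators. The matrix argument in Appendix A.2 follows [AW02], with the dimension-free modification of the trace potential used in [Min17].

### 1.3 Notations

Let $[n]=\{1,\dots,n\}$. For a positive semidefinite matrix $Q$, we write $Q^\dagger$ for its pseudoinverse, $\|Q\|$ for its operator norm, and $\|x\|_Q^2=x^\top Qx$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $d,K,T$, but not in $L$. Throughout,
$$D=d+K,\qquad B=16D,\qquad \ell=\log(4K),\qquad \Lambda=5\log(2LT).$$

## 2 Ranking with Linear Features

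### 2.1 Problem Formulation

The catalog is a known set $\mathcal L\subset\mathbb R^d$ of $L\ge K$ items. Item $x$ has attractiveness $\mu(x)=\theta_*^\top x\in[0,1]$, with $\theta_*$ unknown. A ranking is an injection $A:[K]\to\mathcal L$. Let $A^*$ list the $K$ most attractive items in decreasing order, and put $\mu_k^*=\mu(A^*(k))$.

In round $t\in[T]$ the learner displays $A_t$ and observes $C_t\in\{0,1\}^K$. Given the past and $A_t=A$, the law of $C_t$ depends only on $A$, and
$$\mathbb E[C_{t,k}\mid A_t=A]=\chi(A,k)\,\mu(A(k)).$$
No independence among the coordinates of $C_t$ is assumed. The unknown examination function $\chi\in[0,1]$ satisfies the three assumptions of [LLS19]:

- $\chi(A,k)$ depends only on the set $\{A(1),\dots,A(k-1)\}$;
- $\chi(A,k)$ is nonincreasing in $k$;
- $\chi(A,k)\ge\chi_k^*:=\chi(A^*,k)$.

The regret of a policy $\pi$ is
$$\mathsf R(\pi)=\mathbb E\sum_{t,k}\big(\chi_k^*\mu_k^*-C_{t,k}\big)\le\mathbb E\sum_{t,k}\chi_k^*\big(\mu_k^*-\mu(A_t(k))\big).\tag{1}$$
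Let $\mathsf R^*(d,K,L,T)$ be the minimax regret over all such instances.

### 2.2 An Elimination-based Algorithm

The state of the algorithm is an ordering $x_1,\dots,x_L$ of the catalog and a nondecreasing *frontier* $f:[K]\to[L]$ with $f(k)\ge k$. For the prefix of length $k$, item $x_i$ is

- *confirmed* if $i\le K$ and $f(i)\le k$;
- *eliminated* if $i>f(k)$;
- *active* otherwise.

Define the uneliminated set, the *pool*, and the pool size at position $k$ by
$$E_k=\{x_1,\dots,x_{f(k)}\},\qquad P_k=\{x_k,\dots,x_{f(k)}\},\qquad p_k=|P_k|.$$
Position $k$ will always display an item of $E_k$. Two items need no further comparison once some prefix confirms one and eliminates the other. As a result, it suffices to compare items within each pool.

Let $k_0$ be the first position with $p_k\ge9K$, or $K+1$ if there is none. Pools before $k_0$ are explored by shuffling, and the others through their features.

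> **Shuffle$(w)$.** Fill the positions $j=1,\dots,K$ in turn.
>
> - If $p_j>w/2$, call $j$ *random*. Draw $A(j)$ uniformly from the undisplayed items of index at most $\min\{f(j),j+2w-1\}$.
> - Otherwise, display the undisplayed item of smallest index.

For a set $R$ of at least two items, Lemma 5 provides weights $\gamma_R(x)\in[0,1/D]$ of total mass at most one. They are a rescaled G-optimal design.

> **Design$(u)$.** Cut the positions $k_0,\dots,K$ into consecutive blocks of length $u$, the last possibly shorter. A block $I$ has the item set $X_I=\{x_{k_0},\dots,x_{f(\min I)}\}$. It keeps a weight $W_I(x,y)$ for each ordered pair of distinct items of $X_I$, initially one. In each round:
>
> 1. Display $x_j$ at each position $j<k_0$.
> 2. For each block $I$ in turn, let $q$ be $W_I$ normalized to a distribution, and let $\bar q(x)=\sum_yq(x,y)$. For $j\in I$ in turn, let $R_j$ be the undisplayed part of $X_I$. Draw $A(j)\in R_j$ from
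> $$\lambda_j(x)=\tfrac1{16}\min\{\bar q(x),1/K\}+\tfrac1{16}\gamma_{R_j}(x)+\rho_j/|R_j|,$$
> where $\rho_j\in[0,1]$ makes the total mass one.
> 3. Observe $C$. With $\Sigma_j=\sum_{x\in R_j}\lambda_j(x)xx^\top$, define for $x\in R_j$
> $$g_j(x)=\begin{cases}\mathbb 1[A(j)=x]/\lambda_j(x)&\text{if }\bar q(x)>1/K\quad(x\text{ is heavy}),\\ x^\top\Sigma_j^\dagger A(j)&\text{otherwise}\quad(x\text{ is light}).\end{cases}$$
> 4. For every block and pair, compute
> $$h_I(x,y)=\frac1u\sum_{j\in I:\ x,y\in R_j}g_j(x)\,C_j,$$
> and multiply $W_I(x,y)$ by $1+h_I(x,y)^2/B^2$.

**Comparison statistics.** Fix $k\le J\le K$ and distinct $x,y\in P_k$, and put $N=J-k+1$. We define a per-round statistic $z=z(k,J,x,y)$ from the clicks in positions $k,\dots,J$.

If $k<k_0$, let $w$ be the power of two with $w\le p_k<2w$, and let $u=\min\{N,w/2\}$. In each round of Shuffle$(w)$, set
$$z=\frac wu\sum_{j=k}^{k+u-1}\mathbb 1[x,y\text{ undisplayed before }j]\,\big(\mathbb 1[A(j)=x]-\mathbb 1[A(j)=y]\big)C_j.\tag{2}$$

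If $k\ge k_0$, let $u$ be the largest power of two with $2u-1\le N$, so that $u>N/4$. The interval $[k,J]$ contains a full block of Design$(u)$. Let $I$ be the first such block, and note that $P_k\subseteq X_I$. In each round of Design$(u)$, set
$$z=h_I(x,y)-h_I(y,x).\tag{3}$$

Let $\bar z$ be the average of $z$ over $n$ such rounds. Its confidence width is
$$\tau_n(N)=200\Big(\sqrt{\frac{D\ell\Lambda}{nN}}+\frac{D\Lambda}{n}\Big).$$

> **Algorithm 1: Ranked Elimination.** Start with any ordering and $f\equiv L$. For phases $r=0,1,\dots$, until round $T$, let $n=2^r$ and do the following.
>
> 1. Run Shuffle$(w)$ for $n$ rounds for each $w=2,4,8,\dots$ with $w<9K$. Run Design$(u)$, with fresh weights, for $n$ rounds for each $u=1,2,4,\dots$ with $u\le K$.
> 2. Form a new relation $\succ$. Declare $x_i\succ x_j$ if $i\le K$ and $j>f(i)$. Also declare $x\succ y$ if $\bar z(k,J,x,y)>\tau_n(J-k+1)$ for some $k,J$.
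> 3. Insert $x_1,\dots,x_L$ in turn into an empty list. Each item $x$ goes immediately before the first listed $y$ with $x\succ y$, or at the end if there is none. Call the result $y_1,\dots,y_L$.
> 4. Set $f'(k)=\max\big(\{k\}\cup\{j:\ y_j\in E_i\text{ and }y_i\not\succ y_j\text{ for some }i\le k\}\big)$.
> 5. Replace the state by $(y_1,\dots,y_L;f')$.

### 2.3 Algorithmic Properties

Write $\mathbb E_t$ for expectation given the history before round $t$. The statistics use a position only while both items are still available. Both are therefore discounted by the same unknown factor.

**Lemma 1.** *Let $c_0=e^{-20}/2$. Every statistic satisfies $\mathbb E_tz(k,J,x,y)=\omega_t(\mu(x)-\mu(y))$ for a predictable $\omega_t\ge c_0\chi_J^*$.*

The next lemma holds for any dependence among the clicks.

**Lemma 2.** *The statistic (2) satisfies $|z|\le B$ and $\mathbb E_tz^2\le36K/N$. For every full block $I$ of Design$(u)$, we have $|h_I|\le B$ and*
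$$\mathbb E_t\sum_{x,y}q(x,y)\,h_I(x,y)^2\le\frac{272D\ell}{u}.$$

This last bound controls only an average over pairs. The multiplicative update shifts the design toward pairs whose estimates have been noisy, which turns it into a bound for every pair.

**Lemma 3.** *With probability at least $1-1/(KT)$, every statistic in every completed phase satisfies*
$$\Big|\bar z-\frac1n\sum_t\mathbb E_tz_t\Big|\le\tau_n(N).$$

Using more positions lowers the variance but may reach positions that are rarely examined. The algorithm tries every endpoint $J$, so its resolution at position $k$ is
$$\delta_k=\min_{k\le J\le K}\frac{2\tau_n(J-k+1)}{c_0\chi_J^*}\in(0,\infty].\tag{4}$$
This quantity is nondecreasing in $k$. The algorithm does not need to know it.

**Lemma 4.** *On the event of Lemma 3, the state produced by each phase has the following properties, with $\delta_k$ evaluated at that phase's $n$.*

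- *(A) If $i\le K$ and $j>f(i)$, then $\mu(x_i)\ge\mu(x_j)$.*
- *(B) Every $x\in E_k$ satisfies $\mu(x)\ge\mu_k^*-3\delta_k$.*

Property (A) justifies the three categories. An item confirmed for prefix $k$ has attractiveness at least $\mu_k^*$, and an eliminated one has attractiveness at most $\mu_k^*$. Property (B) lets position $k$ explore freely within $E_k$.

### 2.4 Regret Bounds

**Theorem 2.1 (Upper bound).** *On every instance,*
$$\mathsf R(\mathrm{Alg}\ 1)=O\Big(\ell\sqrt{K(d+K)\,T\,\Lambda\log(2T)}+K(d+K)\,\ell\,\Lambda\log(2T)\Big).$$

**Theorem 2.2 (Lower bound).** *If $d\ge3$, $L\ge dK$ and $T\ge dH$, then*
$$\mathsf R^*(d,K,L,T)\ge\frac1{112}\sqrt{\frac{K(d+K)HT}{\log(dK)}}.$$

The term $\sqrt{dKHT}$ of the lower bound already arises with independent clicks, while our instance for $K\sqrt{HT}$ uses correlation. We do not determine the rate in the smaller model of independent clicks when $d\ll K$. We have also not optimized constants or computation. In particular, Algorithm 1 stores statistics for pairs of items.

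### 2.5 Suboptimality of a Fixed Design

The following example explains why the design adapts. Let $d$ be even and let $\sigma\in\{\pm1\}^d$ have zero sum. Take the standard basis together with $x=\sigma/\sqrt d$, and let $\theta_*=(\frac12,\dots,\frac12)$ and $\chi\equiv1$. The uniform distribution on the basis is G-optimal, with covariance $Q=I_d/d$.

Suppose one fair coin decides whether the user clicks exactly the displayed basis vectors with $\sigma_i=1$, or exactly those with $\sigma_i=-1$. Given any $u$ displayed basis vectors, the estimator $u^{-1}\sum_jx^\top Q^{-1}A(j)C_j$ takes two equally likely values at distance $\sqrt d$. Its variance is $d/4$ for every $u$, compared with $d/(4u)$ under independent clicks.

## 3 Very Large Catalogs

When $\log L>d$, the catalog can be thinned in advance to at most $K(3T)^d$ items at negligible cost. Together with the preceding theorems, this determines the minimax regret.

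**Theorem 3.1 (Minimax regret).** *If $d\ge3$, $L\ge dK$ and $T\ge K(d+K)H$, then*
$$\mathsf R^*(d,K,L,T)=\widetilde\Theta\Big(\big(\sqrt{dK}+K\big)\sqrt{T\min\{d,\log L\}}\Big).$$

## Appendix A. Ranking with Linear Features

In A.1 and A.2 we fix a round and condition on its history. Let $\mathcal G_j$ be generated by $A(1),\dots,A(j-1)$. Since $\chi(A,j)$ is $\mathcal G_j$-measurable, every function $G$ of $A(1),\dots,A(j)$ satisfies
$$\mathbb E[G\,C_j\mid\mathcal G_j]=\chi(A,j)\,\mathbb E[G\,\mu(A(j))\mid\mathcal G_j].\tag{5}$$
For a fixed pair $x,y$, let $S_j\in\mathcal G_j$ be the event that neither is displayed before position $j$.

### A.1 Proof of Lemmas 1 and 2 for Shuffle

Every item displayed before position $j$ has index at most $\min\{f(j),j+2w-1\}$. A random position therefore has exactly
$$m_j=\min\{p_j,2w\}\in(w/2,2w]$$
candidates.

Fix $j\in[k,k+u-1]$. This position is random, because $p_j\ge p_k-(j-k)>w/2$. The indices of $x$ and $y$ lie in $[k,f(k)]$, and $f(k)\le k+2w-2$. On $S_j$, both items are thus candidates at $j$.

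We claim that $\mathbb P(S_j)\ge e^{-20}$. A nonrandom position $i<j$ must have $i<k$. It displays an item of index at most $i$, which is neither $x$ nor $y$. A random position $i\le k-2w$ cannot display them either. This leaves at most $5w/2$ positions.

At each remaining position $i$, the conditional probability of displaying $x$ or $y$ is at most $2/m_i\le4/w$. It is also at most $2/3$:

- If $i<k$, some candidate has index at most $i$, and so differs from $x$ and $y$.
- If $k\le i<j$, then $u\ge2$, so $w\ge4$ and $m_i\ge3$.

Since $1-v\ge e^{-2v}$ on $[0,2/3]$, we get $\mathbb P(S_j)\ge\exp(-2\cdot\frac{5w}2\cdot\frac4w)=e^{-20}$.

By (5), $\mathbb Ez=\omega(\mu(x)-\mu(y))$ with
$$\omega=\frac wu\sum_{j=k}^{k+u-1}\frac{\mathbb E[\mathbb 1_{S_j}\chi(A,j)]}{m_j}\ge\frac{e^{-20}}2\chi_J^*.$$

At most one term of (2) is nonzero, and the probability that one is nonzero is at most $4u/w$. Hence $|z|\le w/u$ and $\mathbb Ez^2\le4w/u$. Finally, $w/u=\max\{w/N,2\}\le9K/N\le B$. ∎

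### A.2 Proof of Lemmas 1 and 2 for Design

**Mean and range.** Every block has $|X_I|\ge9K$, so $|R_j|\ge8K$ and
$$\lambda_j(x)\le\frac1{16K}+\frac1{16D}+\frac1{8K}\le\frac1{4K}.$$
No item of $X_I$ is displayed before $k_0$. A union bound over positions gives $\mathbb P(S_j)\ge1/2$ for all $x,y\in X_I$.

By Lemma 5, the range of $\Sigma_j$ is the span of $R_j$, and
$$\|x\|^2_{\Sigma_j^\dagger}\le16D\qquad(x\in R_j).\tag{6}$$
Thus $|g_j(x)|\le B$ for light $x$, by Cauchy–Schwarz. The same bound holds for heavy $x$, because $\lambda_j(x)\ge1/(16K)$. It follows that $|h_I|\le B$.

In both cases $\mathbb E[g_j(x)\mu(A(j))\mid\mathcal G_j]=\mu(x)$. For light $x$, this is the identity $x^\top\Sigma_j^\dagger\Sigma_j\theta_*=x^\top\theta_*$. By (5),
$$\mathbb Eh_I(x,y)=\omega\mu(x),\qquad \omega=\frac1u\sum_{j\in I}\mathbb E[\mathbb 1_{S_j}\chi(A,j)].$$
The factor $\omega$ is symmetric in $x,y$, and is at least $\chi_J^*/2$ for a full block $I\subseteq[k,J]$. This proves Lemma 1.

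**Heavy items.** If $x$ is heavy, at most one term of $h_I(x,y)$ is nonzero. Therefore
$$\mathbb Eh_I(x,y)^2\le\frac1{u^2}\,\mathbb E\sum_{j\in I:\ x\in R_j}\frac1{\lambda_j(x)}\le\frac{16K}u.\tag{7}$$

**Light items.** Let $G_j$ be the $\mathcal G_j$-measurable matrix whose row indexed by $(x,y)$ is
$$\sqrt{q(x,y)}\;\mathbb 1[x\text{ is light and }x,y\in R_j]\;x^\top,$$
and put $\phi_j=G_j\Sigma_j^\dagger A(j)$. For every click vector,
$$\sum_{x\text{ light},\,y}q(x,y)h_I(x,y)^2=\frac1{u^2}\Big\|\sum_{j\in I}C_j\phi_j\Big\|_2^2\le\frac1u\Big\|\sum_{j\in I}\phi_j\phi_j^\top\Big\|,\tag{8}$$
because $\sum_{j\in I}C_j^2\le u$. The right side does not involve the current clicks.

For light $x\in R_j$ we have $\bar q(x)\le16\lambda_j(x)$, so $G_j^\top G_j\preceq16\Sigma_j$. Together with (6), this gives
$$\|\phi_j\|_2^2\le256D,\qquad \big\|\mathbb E[\phi_j\phi_j^\top\mid\mathcal G_j]\big\|=\|G_j\Sigma_j^\dagger G_j^\top\|\le16.$$

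Number the positions of the block $1,\dots,u$, and define
$$Y_j=\frac{\phi_j\phi_j^\top}{256D},\qquad M_j=\sum_{i\le j}Y_i,\qquad \Phi_j=\operatorname{tr}(e^{M_j}-\mathrm{Id}).$$
Then $\operatorname{tr}Y_j\le1$, and hence $e^{Y_j}\preceq\mathrm{Id}+2Y_j$. Lemma 6 yields
$$\Phi_j\le\Phi_{j-1}+2\operatorname{tr}\big((e^{M_{j-1}}-\mathrm{Id})Y_j\big)+2\operatorname{tr}Y_j.$$
The conditional mean of $Y_j$ has norm at most $1/(16D)$, so
$$\mathbb E\Phi_j\le\Big(1+\frac1{8D}\Big)\mathbb E\Phi_{j-1}+2.$$
As $\Phi_0=0$ and $u\le D$, we obtain $\mathbb E\Phi_u\le2ue^{1/8}\le3u$. Since $e^{\|M_u\|}\le1+\Phi_u$, Jensen's inequality gives $\mathbb E\|M_u\|\le\log(1+3u)\le\ell$.

The expectation of (8) is thus at most $256D\ell/u$. Adding (7) proves Lemma 2. ∎

### A.3 Proof of Lemma 3

Condition on the start of a phase and fix a statistic. We first show that, with probability at least $1-e^{-\Lambda}$,
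$$\sum_tz_t^2\le V:=\frac{8704\,nD\ell}N+16B^2\Lambda.\tag{9}$$

Consider the statistic (3), and let $Z_t$ be the total weight of its block before the $t$-th round of the run. Then $Z_1\le L^2$ and
$$Z_{t+1}=Z_t\Big(1+B^{-2}\sum_{x,y}q_t(x,y)h_{I,t}(x,y)^2\Big).$$
Lemma 2 gives $\mathbb EZ_{n+1}\le L^2\exp(272nD\ell/(uB^2))$. By Markov's inequality and $2\log L\le\Lambda$, with probability at least $1-e^{-\Lambda}$,
$$\log Z_{n+1}\le2\Lambda+\frac{272nD\ell}{uB^2}.$$
Each individual weight is at most $Z_{n+1}$, and $\log(1+v)\ge v/2$ on $[0,1]$. Thus every pair satisfies
$$\sum_th_{I,t}(x,y)^2\le4B^2\Lambda+\frac{544nD\ell}u.$$
Now (9) follows from $z^2\le2h_I(x,y)^2+2h_I(y,x)^2$ and $u>N/4$.

For the statistic (2), apply the same argument to the single product $\prod_t(1+z_t^2/B^2)$. It gives $\sum_tz_t^2\le72nK/N+2B^2\Lambda\le V$.

Next let $\eta=\sqrt{\Lambda/V}\le1/(4B)$, so that $|\eta z_t|\le1/2$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, both processes
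$$\exp\Big(\sum_{s\le t}\big[\pm\eta(z_s-\mathbb E_sz_s)-\eta^2z_s^2\big]\Big)$$
are supermartingales. With probability at least $1-3e^{-\Lambda}$, therefore,
$$\Big|\sum_t(z_t-\mathbb E_tz_t)\Big|\le\eta V+\frac\Lambda\eta=2\sqrt{V\Lambda}\le n\tau_n(N).$$
There are at most $K^2L^2$ statistics per phase and at most $T$ phases. The total failure probability is at most $3K^2L^2Te^{-\Lambda}\le1/(KT)$. ∎

### A.4 Proof of Lemma 4

Property (A) is vacuous for the initial state. Assume it holds for the state $(x_1,\dots,x_L;f)$ at the start of a phase. The sets $E_k$ and $P_k$ below refer to this state. Call $x_i$ *older* than $x_j$ if $i<j$.

**Step 1: the relation is sound and resolves large gaps.** We claim:

- (P1) If $x\succ y$, then $\mu(x)\ge\mu(y)$. The inequality is strict if $y$ is older than $x$.
- (P2) If $x,y\in E_k$ and $\mu(x)-\mu(y)>\delta_k$, then $x\succ y$.

A relation declared from the frontier points from an older item to a newer one, and is correct by (A). A relation declared by a test implies $\sum_t\omega_t(\mu(x)-\mu(y))>0$, by Lemmas 1 and 3. This proves (P1).

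For (P2), first suppose $x,y\in P_k$. Choosing $J$ to attain (4) gives $\bar z>2\tau_n(N)-\tau_n(N)$, so $x\succ y$. Otherwise $\{x,y\}=\{x_i,x_j\}$ with $i<j$ and $i<k$. If $j\le f(i)$, both items lie in $P_i$, and the first case applies because $\delta_i\le\delta_k$. If $j>f(i)$, then (A) forces $x=x_i$, and $x\succ y$ is declared from the frontier.

**Step 2: two properties of the new list.** Suppose $v$ is at or before $x$ in the new list.

- (I1) There is an item $v'$, located weakly between $v$ and $x$, that is equal to or older than $x$. It satisfies either $v'=v$ or $\mu(v)>\mu(v')$.
- (I2) If $x\in E_k$, then $\mu(v)\ge\mu(x)-\delta_k$.

For (I1), take $v'=v$ unless $v$ is newer than $x$. In that case $x$ was present when $v$ was inserted. Since $v$ precedes $x$, it was placed immediately before an older item $v''$ with $v\succ v''$, and $v''$ is at or before $x$. By (P1), $\mu(v)>\mu(v'')$. Repeat with $v''$. The process stops because the old index decreases.

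For (I2), take $v'$ from (I1). There is nothing to prove if $v'=x$. Otherwise $v'$ is older than $x$, so $v'\in E_k$. As $x$ was inserted behind $v'$, we have $x\not\succ v'$. Then (P2) gives $\mu(v)\ge\mu(v')\ge\mu(x)-\delta_k$.

**Step 3: property (A).** Fix $i\le K$, and let $x_a$ be the oldest of $y_i,\dots,y_L$. Then $a\le i$. Apply (I1) to $v=y_i$ and $x=x_a$. Necessarily $v'=x_a$, so either $y_i=x_a$ or $\mu(y_i)>\mu(x_a)$. By the old property (A), in both cases
$$y_i\in E_a\subseteq E_i,\qquad \mu(y_i)\ge\mu(x_a)\ge\mu(y)\quad\text{for all }y\notin E_i.\tag{10}$$
Now let $j>f'(i)$. If $y_j\notin E_i$, then $\mu(y_i)\ge\mu(y_j)$ by (10). If $y_j\in E_i$, the definition of $f'$ gives $y_i\succ y_j$, and (P1) applies.

**Step 4: property (B).** The set $E_i$ contains at least $i$ items of attractiveness at least $\mu_i^*$. Indeed, if any such item lies outside $E_i$, then $x_1,\dots,x_i$ all qualify by the old property (A). One of these $i$ items has new index at least $i$. By (I2),
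$$\mu(y_j)\ge\mu_i^*-\delta_i\qquad(j\le i).\tag{11}$$
This proves (B) when $f'(k)=k$.

Otherwise, put $j=f'(k)$. For some $i\le k$ we have $y_j\in E_i$ and $y_i\not\succ y_j$. By (10), (P2) and (11),
$$\mu(y_j)\ge\mu(y_i)-\delta_i\ge\mu_i^*-2\delta_i.$$
By (I2), every item at or before $y_j$ has attractiveness at least $\mu_i^*-3\delta_i\ge\mu_k^*-3\delta_k$. ∎

### A.5 Regret Upper Bound

*Proof of Theorem 2.1.* We bound the right side of (1). The failure event of Lemma 3 contributes at most one. Let $M=O(\ell)$ be the number of runs in a phase, so that phase $r$ lasts $M2^r$ rounds. Phase zero contributes at most $MK$.

Consider a phase $r\ge1$, and let $n=2^{r-1}$. Both subroutines display an item of $E_k$ at position $k$. By Lemma 4, each round contributes at most $\sum_k\chi_k^*\min\{1,3\delta_k\}$.

For $0\le b<\lceil\log_2T\rceil$, the positions with $\chi_k^*\in(2^{-b-1},2^{-b}]$ form an interval, of length $K_b$ say. If $J$ is its last position, then (4) gives
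$$3\chi_k^*\delta_k\le\frac{12}{c_0}\tau_n(J-k+1)$$
throughout the interval. All other positions have $\chi_k^*\le1/T$. By Cauchy–Schwarz and $\sum_bK_b\le K$, a round contributes at most
$$\frac{12}{c_0}\sum_b\sum_{N=1}^{K_b}\tau_n(N)+\frac KT=O\Big(\sqrt{\frac{KD\ell\Lambda\log(2T)}n}+\frac{KD\Lambda}n\Big)+\frac KT.$$

The phase has at most $2Mn$ rounds, and is reached only if $Mn\le T$. Summing over the $O(\log(2T))$ phases gives
$$O\Big(\sqrt{MKD\ell\Lambda T\log(2T)}+MKD\Lambda\log(2T)\Big),$$
as claimed. ∎

### A.6 Minimax Lower Bound

*Proof of Theorem 2.2.* We use the standard multi-task catalog (see [LS20]) with two different click laws. Let
$$s=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\log(L/K)}{\log d}\Big\rfloor\Big\}\ge1,\qquad m=\Big\lfloor\frac{d-1}s\Big\rfloor\ge2.$$
Then $Km^s\le L$ and $d/3\le sm\le d-1$. Since $L\ge dK$, we have $\log(L/K)/\log d\ge\log L/\log(dK)$. It follows that
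$$\frac H{4\log(dK)}\le s\le H.$$

**Instances.** Give each item a type $a\in[m]^s$, with at least $K$ items of every type. Its features are the $s$ one-hot encodings of $a_1,\dots,a_s$, followed by one coordinate that makes the items distinct and then by zeros. Set $\chi\equiv1$. For $b\in\{0,\dots,m\}^s$ and $\Delta\le1/4$, define
$$\mu_b(a)=\frac12+\frac\Delta s\,\big|\{j:a_j=b_j\}\big|.$$
This is linear in the features, with weight $\frac1{2s}+\frac\Delta s\mathbb 1[c=b_j]$ on coordinate $(j,c)$ and zero elsewhere.

Let $N_{j,c}$ count the displays of items with $a_j=c$, so that $\sum_cN_{j,c}=KT$. For $b\in[m]^s$, the regret is
$$\frac\Delta s\sum_{j=1}^s\big(KT-\mathbb E_bN_{j,b_j}\big).$$

Fix $j$ and the other coordinates of $b$. Let $\mathbb P_c$ be the law of the interaction when $b_j=c$, and put $\kappa=\frac1m\sum_{c=1}^m\mathsf{KL}(\mathbb P_0\|\mathbb P_c)$. The inequalities of Pinsker and Jensen give
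$$\frac1m\sum_{c=1}^m\mathbb E_cN_{j,c}\le KT\Big(\frac1m+\sqrt{\frac\kappa2}\Big).$$
If $\kappa\le1/8$ for all such choices, the regret averaged over $b\in[m]^s$ is therefore at least $\Delta KT/4$. Below we use $\mathsf{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(p'))\le\frac{16}3(p-p')^2$ for $p'\in[\frac12,\frac34]$.

**Independent clicks.** By the chain rule,
$$\kappa\le\frac{16}3\cdot\frac{\Delta^2}{s^2}\cdot\frac{KT}m.$$
The choice $\Delta=\frac s7\sqrt{m/(KT)}$ gives $\kappa\le1/8$ and regret at least $\frac s{28}\sqrt{mKT}$.

**Correlated clicks.** In each round, draw $U$ uniformly from $[s]$. Given $U$, draw independent variables $\xi_c\sim\mathrm{Bern}(\frac12+\Delta\mathbb 1[c=b_U])$ for $c\in[m]$. A displayed item of type $a$ is clicked if and only if $\xi_{a_U}=1$. Its click probability is $\mu_b(a)$, as required.

The feedback is a function of the ranking and of $(U,\xi)$. By data processing,
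$$\kappa\le\frac{16}3\cdot\frac{\Delta^2T}s.$$
The choice $\Delta=\frac17\sqrt{s/T}$ gives $\kappa\le1/8$ and regret at least $\frac K{28}\sqrt{sT}$.

Both choices satisfy $\Delta\le1/4$, because $T\ge sd$. Since $\max\{sm,K\}\ge(d+K)/4$, the larger of the two bounds is at least $\frac1{56}\sqrt{sK(d+K)T}$. The lower bound on $s$ completes the proof. ∎

## Appendix B. Very Large Catalogs

*Proof of Theorem 3.1.* The lower bound is Theorem 2.2. If $\log L\le d$, the upper bound follows from Theorem 2.1, since $\Lambda=\widetilde O(H)$ and $KDH\le\sqrt{KDHT}$.

Otherwise, equip the span of $\mathcal L$ with the norm
$$\|v\|_{\mathcal L}=\sup\{|\theta^\top v|:\ |\theta^\top x|\le1\text{ for all }x\in\mathcal L\}.$$
The catalog lies in the unit ball. By the volume bound, it can be partitioned into at most $(3T)^d$ cells of diameter at most $2/T$. Keep $K$ items from each cell, or the whole cell if it is smaller. This step does not require $\theta_*$.

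The items of $A^*$ can be mapped injectively to retained items in their own cells. The $k$-th best retained item thus has attractiveness at least $\mu_k^*-2/T$.

Run Algorithm 1 on the retained items. Sections A.1–A.5 bound the right side of (1) using only two facts about examination: $\chi(A,k)$ is determined by the prefix, and it is at least the nonincreasing sequence $\chi_k^*$. Both remain true with the original $\chi_k^*$. The regret is therefore at most $2K$ plus the bound of Theorem 2.1 with $L$ replaced by $K(3T)^d$. Now $\Lambda=\widetilde O(d)=\widetilde O(H)$, and the claim follows. ∎

## Appendix C. Auxiliary Lemmata

**Lemma 5.** *Let $R\subset\mathbb R^d$ be finite with $|R|\ge2$. There are weights $\gamma_R(x)\in[0,1/D]$ of total mass at most one such that $\Gamma=\sum_x\gamma_R(x)xx^\top$ has range $\operatorname{span}R$ and $\|x\|^2_{\Gamma^\dagger}\le D$ for all $x\in R$.*

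*Proof.* Let $r\ge1$ be the dimension of the span. The Kiefer–Wolfowitz theorem [KW60] gives a distribution $\nu$ on $R$ such that $Q=\sum_x\nu(x)xx^\top$ has range $\operatorname{span}R$ and $\max_x\|x\|^2_{Q^\dagger}=r$.

Since $\sum_x\nu(x)\|x\|^2_{Q^\dagger}=r$, every $x$ in the support has $\|x\|^2_{Q^\dagger}=r$. The relation $\nu(x)xx^\top\preceq Q$ implies $\nu(x)\|x\|^2_{Q^\dagger}\le1$, so $\nu(x)\le1/r$. Take $\gamma_R=r\nu/D$. ∎

**Lemma 6 (Golden–Thompson inequality).** *Real symmetric matrices $M$ and $Y$ of the same size satisfy $\operatorname{tr}e^{M+Y}\le\operatorname{tr}(e^Me^Y)$.*
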